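# How Many Adopters Does a Randomization Test Need? A Sharp Threshold under Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many units must adopt a treatment before the hypothesis of no effect can be tested by randomization, when adoption times follow a Cox model with an unknown coefficient. The test of Shaikh and Toulis (2021) requires a consistent estimator of this coefficient, and hence many adopters. We first give a $p$-value that is valid in finite samples for every coefficient, every configuration of time-invariant covariates and any number of adopters, including one. We then determine when a valid test can have power. Suppose that $n$ units have i.i.d. Gaussian covariates of dimension $d$ and that $m$ adopters are observed. Let $d$ and $m$ grow more slowly than any power of $n$, and let the variance $\sigma^2$ of the Cox index stay below $2\log n$ by a fixed factor. If $d/m+\sigma^2$ is below $2\log n$ by a fixed factor, our $p$-value is asymptotically equivalent to the infeasible one that knows the coefficient, provided that almost all placebo statistics are asymptotically i.i.d. and independent of the covariates. If it is above $2\log n$ by a fixed factor, no test that is valid for all coefficients and covariate configurations has limiting power above its level, against any alternative satisfying a mild continuity condition. For bounded $\sigma$, the critical number of adopters is therefore $d/(2\log n)$, far below the number needed for estimation.

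## 1 Introduction

This paper studies the amount of data needed for randomization inference when units adopt a treatment at different times. Shaikh and Toulis (2021) observed that a Cox model for the adoption times determines the conditional distribution of the identity of the first adopter. They used this distribution to reweight the placebo test of Abadie et al. (2010). The weights depend on the Cox coefficient $\beta$, which they estimate from the observed adoptions, and their theorem assumes that the estimator is consistent. They point to this reliance on many adopters as what separates their setting from the usual synthetic control study. We ask whether the test needs these adopters and, if it does not, how many it does need.

Our first result is that validity requires no estimate of $\beta$. We screen the observed adopters using only their covariates, and then maximize the randomization $p$-value over all $\beta\in\mathbf R^d$, counting only the adoption sequences that would have passed the screen. The result is valid in finite samples. Its power can be compared with that of the infeasible test when the placebo statistics are calibrated, meaning that almost all of them are asymptotically i.i.d. and independent of the covariates. For a fixed number of bounded, continuously distributed i.i.d. covariates, a single adopter then suffices to reproduce the infeasible $p$-value asymptotically.

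Our main results concern a growing number of covariates. Suppose they are i.i.d. Gaussian and that $d$ and $m$ are $n^{o(1)}$. Suppose also that the variance $\sigma^2$ of $X_j'\beta$ stays below $2\log n$ by a fixed factor. We show that the critical number of adopters is

$$m^*=\frac{d}{2\log n-\sigma^2}.$$

With $(1+c)m^*$ adopters, for any fixed $c>0$, and calibrated placebo statistics, our $p$-value with a suitable screen is asymptotically equivalent to the infeasible one. With $(1-c)m^*$ adopters, no test valid over the whole null hypothesis has nontrivial limiting power, however large the effect, provided the adoption times have a conditional density given the other data. Consistent estimation of $\beta$ from the order of adoption requires $m/d\to\infty$. There is thus a widening range in which the infeasible test can be matched although its weights cannot be learned.

The closest statistical work, apart from Shaikh and Toulis (2021), handles an unknown assignment distribution in other ways. Firpo and Possebom (2018) and Lei and Sudijono (2024) vary it over a neighborhood of the uniform distribution, while Chen (2026) takes the design as known. Rosenbaum (1984) conditions on a sufficient statistic, which leaves no randomness when the covariates are continuous. Barber and Janson (2022) repair this approximately, using a consistent estimator. Maximizing a $p$-value over a nuisance parameter is a standard device (Berger and Boos, 1994; Dufour, 2006).

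The geometric fact behind our negative result is, when $\beta=0$, essentially due to Donoho and Tanner (2009): a typical set of $m$ out of $n$ Gaussian points spans a face of their convex hull once $d$ exceeds about $2m\log(n/d)$. Our main contribution is the converse, which shows that, in the regime above, this is the only obstruction to testing. To our knowledge, no such threshold has been established before.

Section 2 introduces the model. Section 3 defines the test and states the results. Section 4 discusses computation, the choice of statistic and related methods, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Notation

Unit $j\in\{1,\dots,n\}$ has time-invariant covariates $X_j\in\mathbf R^d$ and adopts treatment at time $T_j$. We write $X=(X_1,\dots,X_n)$ and $T=(T_1,\dots,T_n)$, and let $Y$ be the array of observed outcomes. Adoption is observed until $m<n$ units have adopted. Their identities, in order, are $I=(I_1,\dots,I_m)$, and their adoption times are $T_{(1)}<\dots<T_{(m)}$. Thus $I$ belongs to the set $\mathcal I$ of ordered $m$-tuples of distinct units. A test is a measurable function of $(X,Y,I,T_{(1)},\dots,T_{(m)})$ with values in $[0,1]$.

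**Assumption 2.1** (*Proportional Hazards*). Given $X$, the $T_j$ are independent with hazards $\lambda(t)\exp(X_j'\beta)$. Here $\beta\in\mathbf R^d$, and $\lambda\ge0$ is locally integrable with infinite integral.

The null hypothesis is

$$H_0:\ Y\perp\!\!\!\perp T\mid X .$$

It follows from unconfoundedness and the no-effect hypothesis of Shaikh and Toulis (2021); see the proof of their Lemma 3.1. Conversely, every distribution satisfying $H_0$ arises from potential outcomes that do not depend on the adoption time. Let $\mathbf P_0$ be the set of distributions that satisfy $H_0$ and Assumption 2.1 for some $(\beta,\lambda)$. It places no restriction on the distribution of $(X,Y)$.

Each unit has a placebo statistic, or score, $s_j=S_n(j,Y,T_{(1)},X)$. A large value of $s_{I_1}$ is evidence against $H_0$. Define

$$\omega_j(\beta)=\frac{e^{X_j'\beta}}{\sum_k e^{X_k'\beta}},\qquad 
\pi_\beta(i)=\prod_{k=1}^m\frac{e^{X_{i_k}'\beta}}{\sum_{j\notin\{i_1,\dots,i_{k-1}\}}e^{X_j'\beta}}\quad(i\in\mathcal I).$$

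When we study power, $\beta_0$ denotes the true coefficient. Our benchmark is the infeasible $p$-value of Shaikh and Toulis (2021),

$$p_n^*=\sum_j\omega_j(\beta_0)\,1\{s_j\ge s_{I_1}\}.$$

The next two assumptions are used only to study power. Limits are taken as $n\to\infty$, and $d$, $m$ and all parameters may depend on $n$ unless stated otherwise. We write $n^{o(1)}$ for a nonrandom positive sequence whose logarithm is $o(\log n)$.

**Assumption 2.2** (*Calibrated Scores*). There are i.i.d. variables $\xi_1,\dots,\xi_n$, independent of $X$ and with a fixed continuous distribution function $F$, and a random set $\mathcal E$ of units, such that $|\mathcal E|\le n^{o(1)}$ with probability tending to one and $\max_{j\notin\mathcal E}|s_j-\xi_j|\to_P0$.

The scores of the units in $\mathcal E$, which would typically be the treated units, are unrestricted. Section 4.1 gives an example.

**Assumption 2.3** (*Gaussian Covariates*).

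(a) The $X_j$ are i.i.d. $N(\mu,\Sigma)$ with $\Sigma$ nonsingular.

(b) $\log(dm)=o(\log n)$.

(c) $\sigma^2=\beta_0'\Sigma\beta_0$ satisfies $\limsup\sigma^2/(2\log n)<1$.

Throughout, we set

$$L=\sqrt{2\log n},\qquad \theta_n=\frac{d/m+\sigma^2}{2\log n}.$$

## 3 Main Results

We start from the distribution of the order of adoption.

**Lemma 3.1.** *Under Assumption 2.1, the distribution of $I$ given $(X,T_{(1)})$ is $\pi_\beta$. Under $H_0$, this is also its distribution given $(X,Y,T_{(1)})$.*

Maximizing the infeasible $p$-value over $\beta$ is of little use by itself. If the $X_j$ are distinct, any vertex of their convex hull receives nearly all the weight for some $\beta$. The maximum is then one whenever a single vertex has a score as large as $s_{I_1}$.

We therefore introduce a *screen*, by which we mean any set $\mathcal S\subseteq\mathcal I$ determined by $X$, and define

$$\hat p_n=\begin{cases}\displaystyle\sup_{\beta\in\mathbf R^d}\pi_\beta\{i\in\mathcal S: s_{i_1}\ge s_{I_1}\}&\text{if } I\in\mathcal S,\\[4pt] 1&\text{otherwise.}\end{cases}\tag{1}$$

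**Theorem 3.1.** *For every $n$, $m$, $d$, statistic and screen, and every $P\in\mathbf P_0$, we have $P\{\hat p_n\le\alpha\mid X,Y,T_{(1)}\}\le\alpha$ for all $\alpha\in(0,1)$.*

A useful screen must let the observed adopters pass. It must also make it unlikely, under every $\beta$, that a first adopter of large weight passes. The next lemma shows that these two properties are enough.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds, that $d\le n^{o(1)}$, and that $\rho_n>0$ is $O(n^{-c})$ for some $c>0$. Suppose also that*

$$P\{I\in\mathcal S\}\to1,\qquad \kappa_n:=\sup_\beta\pi_\beta\{i\in\mathcal S:\omega_{i_1}(\beta)>\rho_n\}\to_P0.\tag{2}$$

*(a) If, with probability tending to one, at most $n^{o(1)}$ units have $s_j\ge s_{I_1}$, then $\hat p_n\to_P0$.*

*(b) If Assumption 2.2 holds, then $\hat p_n-p_n^*\to_P0$, and both $p$-values equal $1-F(s_{I_1})+o_P(1)$.*

With one adopter there is a natural screen. Let $h_j=\sup_\beta\omega_j(\beta)$, which is the maximized partial likelihood when $j$ is the only adopter.

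**Theorem 3.2.** *Let $m=1$ and $\mathcal S=\{j:h_j\le n^{-1/4}\}$. Suppose that Assumption 2.1 holds with $d$ and $\beta_0$ fixed, and that the $X_j$ are i.i.d. with a fixed density of bounded support. Then conclusions (a) and (b) of Lemma 3.2 hold.*

In high dimensions a typical unit is a vertex and has $h_j=1$, so the later adopters must be used. Let $\bar X$ and $\hat\Sigma$ be the mean and covariance matrix of $X_1,\dots,X_n$, and put

$$G_{jk}=(X_j-\bar X)'\hat\Sigma^{-1}(X_k-\bar X),$$

using a generalized inverse if necessary. For $i\in\mathcal I$, let $A=\{i_1,\dots,i_m\}$, $G_A=(G_{jk})_{j,k\in A}$ and $r_j=m^{-1}\sum_{k\in A}G_{jk}$. Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1'/m$ be the centering matrix. For $\epsilon\in(0,1/4)$, the screen $\mathcal S_\epsilon$ consists of the sequences satisfying

$$\begin{aligned}
&\text{(S1)}\quad m^{-1}\textstyle\sum_{j\in A}r_j\le(1-4\epsilon)^2L^2,\\
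&\text{(S2)}\quad \textstyle\max_{j\in A}r_j-\min_{j\in A}r_j\le\epsilon L^2/10,\\
&\text{(S3)}\quad \|\Pi(G_A-d\,\mathrm{Id})\Pi\|\le\epsilon^2mL^2/10,
\end{aligned}$$

where matrix norms are operator norms. Condition (S1) bounds the Mahalanobis distance between the adopters' mean and the overall mean. The other two say that no group of adopters stands out from the rest.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.3 hold and that $\limsup\theta_n<(1-4\epsilon)^2$ for a fixed $\epsilon\in(0,1/4)$. Then $\mathcal S_\epsilon$ satisfies (2) with $\rho_n=2n^{-\epsilon}$. Hence conclusions (a) and (b) of Lemma 3.2 hold.*

Every sequence with $\limsup\theta_n<1$ is covered by a small enough $\epsilon$. The constant one cannot be improved by any test, even one that uses all $m$ adoption times and the outcomes of all units.

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 2.3 hold and that $\liminf\theta_n>1$. Suppose also that $(T_{(1)},\dots,T_{(m)})$ has a Lebesgue density given $(X,Y,I)$. Then every sequence of tests $\phi_n$ satisfies*

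$$E[\phi_n]\le\sup_{P\in\mathbf P_0}E_P[\phi_n]+o(1).$$

The proof of Theorem 3.4 shows that some coefficient reproduces the observed order of adoption with probability nearly one. The difficulty in Theorem 3.3 is that (2) must hold for all $\beta$, including those tailored to the realized covariates. A long coefficient pulls all the adopters far from the center, which violates (S1). A shorter one can still give large weight to a few exceptional units. The remaining adopters then behave like a Gaussian sample, and they are more closely aligned with the exceptional adopters than with one another. Conditions (S2) and (S3) detect this.

**Remark 3.1** (*Testing versus estimation*). Lemma A.1 shows that $(X,I)$ is asymptotically equivalent to a sample of size $m$ from $N(\beta_0,\mathrm{Id})$, when the covariates are standardized. In that experiment, $\beta_0$ can be estimated consistently in Euclidean norm, uniformly over the unit ball, only if $d/m\to0$. Theorem 3.3 allows $d/m$ to diverge.

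**Remark 3.2** (*Scope of the negative result*). The density condition in Theorem 3.4 holds, for example, when outcomes are generated from the covariates, independent noise and the discrete periods in which units adopt. Some such condition is needed: if an outcome recorded $T_{(1)}$ exactly, checking this equality would give a test of size zero and power one. The theorem also uses the full null hypothesis $\mathbf P_0$. It does not apply to tests that assume a bounded or sparse coefficient, or a known covariate distribution.

**Remark 3.3** (*Effective number of donors*). By convex duality, $-\log h_j$ is the largest entropy of a probability vector $w$ with $\sum_kw_kX_k=X_j$. So $1/h_j$ is the effective number of units in an entropy-balancing control for unit $j$ (Hainmueller, 2012), with $j$ itself allowed as a donor. The screen in Theorem 3.2 is thus a quantitative form of the requirement that the treated unit lie in the convex hull of the others.

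## 4 Implementation and Related Discussion

Any upper bound on $\hat p_n$ is also a valid $p$-value. For one adopter and fixed $d$, the following bound avoids the maximization in (1). Let $\mathcal C$ be the collection of sets of units cut out by open half-spaces, including the empty and full sets. It has at most $(n+1)^{d+1}$ members.

**Algorithm 4.1.**

**Step 1:** Compute $h_{I_1}$ by maximizing the concave function $\log\omega_{I_1}(\beta)$. If $h_{I_1}>\rho_n=n^{-1/4}$, report $\bar p_n=1$ and stop.

**Step 2:** Enumerate $\mathcal C$ and form $M(a)=\max_{C\in\mathcal C}\big(\#\{j\in C:s_j\ge s_{I_1}\}-a|C|\big)$.

**Step 3:** Report $\bar p_n=\min_{a\ge0}\{a+\rho_nM(a)\}$.

Appendix A.3 shows that $\bar p_n\ge\hat p_n$, and that $\bar p_n-p_n^*\to_P0$ under the conditions of Theorem 3.2 and Assumption 2.2. For general $m$, the screen $\mathcal S_\epsilon$ is easy to check, but we know of no efficient algorithm for the supremum in (1). Theorem 3.3 should be read as a statement about what is statistically possible.

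### 4.1 Choice of $S_n$

Assumption 2.2 asks that the statistic remove the dependence of outcomes on covariates. If it fails to do so, power may be lost, but validity is not.

For example, let Assumptions 2.1 and 2.3 hold, and suppose that one outcome is measured at date $t^*$:

$$Y_j=X_j'g+\xi_j+\tau1\{T_j\le t^*\}.$$

Here $\tau$ is fixed, and the $\xi_j$ are i.i.d. standard normal and independent of $(X,T)$. Let the baseline hazard be such that $\mathcal E=\{j:T_j\le t^*\}$ has between one and $n^{o(1)}$ members with probability tending to one.

Take $s_j$ to be the least squares residual from regressing $Y$ on a constant and the covariates. The projection matrix $\mathsf H$ has diagonal entries $O_P(n^{-1+o(1)})$ uniformly, and $\|\mathsf H(\xi+\tau\mathbf 1_{\mathcal E})\|=O_P(n^{o(1)})$. Hence $s_j=\xi_j+\tau1\{j\in\mathcal E\}+o_P(1)$ uniformly in $j$, and Assumption 2.2 holds.

If $\limsup\theta_n<1$ and $\epsilon$ is small, the power of the level-$\alpha$ test based on (1) converges to $\Phi(\tau-\Phi^{-1}(1-\alpha))$, as does that of the infeasible test. If $\liminf\theta_n>1$, every level-$\alpha$ test has limiting power at most $\alpha$. Both sides of the threshold therefore occur within one model.

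### 4.2 Relationship to Other Methods

Our screen plays the part of the confidence set in Berger and Boos (1994). It restricts the sample space instead of the parameter space, and it certifies only that one random weight is small.

The one-adopter problem resembles conformal prediction under an unknown covariate shift. Gibbs et al. (2025) obtain guarantees over a finite-dimensional linear space of shifts, whereas the Cox weights span an infinite-dimensional one. The counting of half-spaces in Lemma 3.2 is in the spirit of Barber et al. (2021).

Theorem 3.4 is a parametric relative of the hardness theorem of Shah and Peters (2020). It rests on the separation phenomenon that prevents maximum likelihood estimators from existing (Candès and Sur, 2020). The role of the convex hull when one class is rare appears in Owen (2007). The division of units at height about $\sqrt{2\log n}$ in our proofs is familiar from the random energy model (Derrida, 1981).

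## 5 Concluding Remarks

A randomization test for staggered adoption does not need a consistent estimate of the adoption model. With Gaussian covariates and $d,m\le n^{o(1)}$, and under the other conditions of Theorems 3.3 and 3.4, it needs only enough adopters to bring $d/m+\sigma^2$ below $2\log n$. The power results are asymptotic, and we make no claim about their accuracy for a few dozen units. We leave open the threshold for non-Gaussian or time-varying covariates, the case in which $d$ is a power of $n$, and efficient computation with several adopters.

## A Appendix

We use three standard results.

**(F1)** For the empirical distribution function $F_r$ of $r$ i.i.d. draws from $F$, we have $P\{r\sup|F_r-F|>\sqrt{rJ}\}\le2e^{-2J}$ for all $J>0$ (Massart, 1990).

**(F2)** Let $X_1,\dots,X_n$ be i.i.d. with law $\gamma$, and consider a class of sets of VC dimension $v\ge1$. With probability at least $1-1/n$, for all $C$ in the class and all $\eta\in(0,1]$,

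$$\big|\#\{j:X_j\in C\}-n\gamma(C)\big|\le\eta\,n\gamma(C)+c_0v\log n/\eta,$$

where $c_0$ is universal. This follows from the relative deviation bounds in Boucheron et al. (2005, Theorem 5.1) and the inequality $\sqrt{ab}\le\eta a+b/\eta$.

**(F3)** An $r\times q$ standard Gaussian matrix $Z$ satisfies $\|ZZ'-q\,\mathrm{Id}\|=O_P(\sqrt{qr}+r)$ (Vershynin, 2018, Theorem 4.6.1).

### A.1 Proofs of Lemma 3.1 and Theorem 3.1

Let $\Lambda(t)=\int_0^t\lambda$. Given $X$, the $\Lambda(T_j)$ are independent exponential variables with rates $e^{X_j'\beta}$. By lack of memory, their order is independent of their minimum, and its first $m$ entries have law $\pi_\beta$. The minimum determines $T_{(1)}$ almost surely. Under $H_0$, conditioning also on $Y$ does not change the law of $T$. This proves the lemma.

For the theorem, fix $(X,Y,T_{(1)})$. Let $\mathcal R\subseteq\mathcal S$ be the set of values of $I$ for which $\hat p_n\le\alpha$. If it is nonempty, choose $i^*\in\mathcal R$ minimizing $s_{i_1}$. Then $\mathcal R\subseteq\{i\in\mathcal S:s_{i_1}\ge s_{i_1^*}\}$, and the latter set has $\pi_\beta$-probability at most $\alpha$ for every $\beta$. ∎

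### A.2 Proof of Lemma 3.2

Write $\rho=\rho_n$, $\bar F=1-F$ and $w_j(\beta)=\min\{\omega_j(\beta),\rho\}$. On the event $I\in\mathcal S$,

$$\hat p_n\le\kappa_n+\sup_\beta\sum_jw_j(\beta)1\{s_j\ge s_{I_1}\}.\tag{3}$$

Part (a) follows because $w_j\le\rho$.

For (b), let $J=(d+1)\log(n+1)$. Condition on $X$ and apply (F1) to each $C\in\mathcal C$. With probability at least $1-2e^{-J}$,

$$\big|\#\{j\in C:\xi_j\ge s\}-|C|\bar F(s)\big|\le\sqrt{J|C|}\le\sqrt{\rho J}\,(|C|+1/\rho)$$

for all $C\in\mathcal C$ and all $s$. Now use Assumption 2.2, the uniform continuity of $F$, and $\rho(J+|\mathcal E|)\to_P0$. They give $\eta_n\to_P0$ such that, with probability tending to one,

$$\big|\#\{j\in C:s_j\ge s\}-|C|\bar F(s)\big|\le\eta_n(|C|+1/\rho)\quad\text{for all }C\in\mathcal C\text{ and }s.\tag{4}$$

For $0<t<\rho$, the set $C_t=\{j:w_j(\beta)>t\}$ belongs to $\mathcal C$. Moreover $\int_0^\rho|C_t|\,dt=\sum_jw_j(\beta)\le1$. Integrating (4) over $t$ gives

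$$\sup_{\beta,s}\Big|\sum_jw_j(\beta)\big(1\{s_j\ge s\}-\bar F(s)\big)\Big|\le2\eta_n.\tag{5}$$

By (3) and (5), $\hat p_n\le\bar F(s_{I_1})+o_P(1)$.

Next, $E[\pi_{\beta_0}(\mathcal S^c)]=P\{I\notin\mathcal S\}\to0$. Hence

$$\hat p_n\ge p_n^*-\pi_{\beta_0}(\mathcal S^c)=p_n^*-o_P(1).$$

Finally, $\sum_jw_j(\beta_0)\ge1-\kappa_n-\pi_{\beta_0}(\mathcal S^c)\to_P1$. Since $\omega_j\ge w_j$, (5) gives $p_n^*\ge\bar F(s_{I_1})-o_P(1)$. The three inequalities prove (b). ∎

### A.3 Proof of Theorem 3.2

With $\rho_n=n^{-1/4}$ we have $\kappa_n=0$, so it remains to show that $P\{I_1\in\mathcal S\}\to1$. Let $\gamma$ be the law of $X_j$, and put $\delta(x)=\inf_{\|u\|=1}\gamma\{y:u'y>u'x\}$.

If $x$ is interior to the convex hull of the support of $\gamma$, the quantity being minimized is positive and lower semicontinuous in $u$. Hence $\delta(x)>0$. The boundary of a convex set is Lebesgue null, so $\gamma\{\delta=0\}=0$.

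We have $\omega_j(\beta)\le1/\#\{k:X_k'\beta\ge X_j'\beta\}$. By (F2) with $\eta=1/2$, with probability tending to one, every unit with $\delta(X_j)\ge n^{-1/2}$ therefore has $h_j\le n^{-1/4}$. Bounded support gives $\omega_j(\beta_0)\le c_1/n$ for a constant $c_1$. Thus

$$P\{\delta(X_{I_1})<n^{-1/2}\}\le c_1\gamma\{\delta<n^{-1/2}\}\to0,$$

and Lemma 3.2 applies. ∎

For Algorithm 4.1, integration over the sets $C_t$ shows that the sum in (3) is at most $a+\rho_nM(a)$ for every $a\ge0$. Hence $\bar p_n\ge\hat p_n$. Taking $a=\bar F(s_{I_1})+\eta_n$ and using (4) gives $\bar p_n\le\bar F(s_{I_1})+2\eta_n$ with probability tending to one. So $\bar p_n-p_n^*\to_P0$.

### A.4 The Distribution of the Adopters

An invertible affine transformation of the covariates, with the corresponding change of $\beta$, leaves $\pi_\beta$, $\omega_j(\beta)$ and $G$ unchanged. From now on we take $\mu=0$ and $\Sigma=\mathrm{Id}$, so that $\sigma=\|\beta_0\|$. We write $\gamma_\beta=N(\beta,\mathrm{Id})$ and $\gamma=\gamma_0$. We repeatedly use $e^{L^2/2}=n$, $\Phi(-cL)\le n^{-c^2}$, and $mn^{-c}\to0$ for each fixed $c>0$.

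Let $Q$ be the following law for $(X,I)$. The sequence $I$ is uniform on $\mathcal I$. Given $I$, the $X_j$ are independent, with law $\gamma_{\beta_0}$ for the adopters and $\gamma$ for the other units.

**Lemma A.1.** *Under Assumptions 2.1 and 2.3, the total variation distance between the law $P$ of $(X,I)$ and $Q$ tends to zero.*

*Proof.* Put $W=ne^{\sigma^2/2}$ and $U=\sum_je^{X_j'\beta_0}$. Every denominator in $\pi_{\beta_0}$ is at most $U$, and $|\mathcal I|\ge(n-m)^m$. Therefore

$$\frac{dP}{dQ}\ge\Big(\big(1-\tfrac mn\big)\frac WU\Big)^m.$$

The distance equals $E_Q(1-dP/dQ)_+$. It thus suffices to show that $m(U/W-1)_+\to0$ in $Q$-probability.

Write $\beta_0=\sigma u$ with $\|u\|=1$, and let $V_j=u'X_j$. Choose $c\in(0,1/2)$ with $\sigma\le(1-2c)L$ for large $n$, and set $\ell=\sigma+cL$. A term of $U$ with $V_j\le\ell$ is at most

$$e^{\sigma\ell}\le We^{(\ell^2-L^2)/2}\le Wn^{-c}.$$

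We split $U$ into three parts.

- With $Q$-probability at least $1-mn^{-c^2}$, all adopters have $V_j\le\ell$. They then contribute at most $mWn^{-c}$.
- The other units with $V_j>\ell$ contribute at most $W\Phi(-cL)\le Wn^{-c^2}$ in expectation.
- The other units with $V_j\le\ell$ contribute a sum with mean at most $W$ and variance at most $W^2n^{-c}$.

Hence $(U/W-1)_+=O_Q(mn^{-c}+n^{-c^2}+n^{-c/2})$, which is enough. ∎

### A.5 Proof of Theorem 3.3

For large $n$ we have $d\le mL^2$. Put $\ell_r=(1-r\epsilon)L$ for $r=1,\dots,4$. Call $\{x:q(x)\le0\}$ a *quadratic set* if $q$ is a polynomial of degree at most two. We write $\bar X_B$ for the mean of the covariates over a set $B$ of units.

**Step 1: Properties of the covariates.** With probability tending to one, $X$ has the following properties.

(E1) $\max_j\|X_j\|\le\sqrt d+2L$.

(E2) $\max_{j,k}|G_{jk}-X_j'X_k|\le1$.

(E3) The inequality in (F2), with last term $D/\eta$ and $D=n^{o(1)}$, holds for every intersection of a quadratic set with two half-spaces.

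Property (E1) follows from Gaussian concentration. Property (E2) follows from (E1), because $\|\hat\Sigma^{-1}-\mathrm{Id}\|+\|\bar X\|=O_P(\sqrt{d/n})$ by (F3). Property (E3) holds because the class has VC dimension $O(d^2)$.

For a unit vector $u$, write $V_j=u'X_j$. By (E3) with $\eta=1/2$, uniformly in $u$,

$$\#\{j:V_j>\ell_r\}=n^{1-(1-r\epsilon)^2+o(1)}.\tag{6}$$

Let $\beta=bu$ with $b\ge0$, and let $C$ be a quadratic set. The function $e^{b(u'x-\ell)}1\{u'x\le\ell,\,x\in C\}$ takes values in $[0,1]$, and its upper level sets belong to the class in (E3). Integrating (E3) over these level sets gives, for every real $\ell$,

$$\Big|\sum_{j:V_j\le\ell,\,X_j\in C}e^{bV_j}-ne^{b^2/2}g\Big|\le\eta\,ne^{b^2/2}g+e^{b\ell}D/\eta,\tag{7}$$

where $g=\gamma_\beta(C\cap\{u'x\le\ell\})$.

**Step 2: The observed adopters pass the screen.** By Lemma A.1 we may work under $Q$. By (E2) we may replace $G_{jk}$ by $X_j'X_k$, at a cost of $O(1)$ in (S1) and (S2) and $O(m)$ in (S3).

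Let $Z$ be the standard Gaussian matrix with rows $Z_k=X_{I_k}-\beta_0$. Put $v=Z\beta_0$ and $K_0=ZZ'-d\,\mathrm{Id}$. The adopters' Gram matrix minus $d\,\mathrm{Id}$ equals

$$\sigma^2\mathbf 1\mathbf 1'+v\mathbf 1'+\mathbf 1v'+K_0 .$$

The left side of (S1) is $\|\bar X_A\|^2$, which has mean $\theta_nL^2$ and variance $4\sigma^2/m+2d/m^2=O(L^2)$. The left side of (S3) is at most $\|K_0\|$, which is $O_Q(mL)$ by (F3).

The left side of (S2) is at most $2\max_k|v_k|+2\max_k|(K_0\mathbf 1)_k|/m$. We have

$$(K_0\mathbf 1)_k=(K_0)_{kk}+\sqrt{m-1}\,\|Z_k\|N_k,$$

where each $N_k$ is standard normal and $\max_k\|Z_k\|^2\le d+\|K_0\|=O_Q(mL^2)$. So the left side of (S2) is $O_Q(L\sqrt{\log 2m})$, which is $o_Q(L^2)$ by Assumption 2.3(b). All three conditions therefore hold with probability tending to one.

It remains to bound $\kappa_n$. Fix $X$ satisfying (E1)–(E3), and let $n$ be large. All bounds below are uniform in such $X$ and in $\beta=bu$.

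**Step 3: Two consequences of passing.** Let $i\in\mathcal S_\epsilon$, with set of adopters $A$. By (S1) and (E2),

$$\|\bar X_A\|<\ell_3.\tag{8}$$

We claim also that, for every partition $A=H\cup B$ with $H\ne\emptyset$ and $|B|\ge\epsilon m$,

$$\Delta:=(\bar X_H-\bar X_B)'\bar X_B+d/|B|\le\epsilon L^2/4.\tag{9}$$

To see this, let $K=(X_j'X_k)_{j,k\in A}-d\,\mathrm{Id}$ and $a=\mathbf 1_H/|H|-\mathbf 1_B/|B|$. Then $\Delta=a'K\mathbf 1_B/|B|$ and $\mathbf 1_B/|B|=\mathbf 1/m-(|H|/m)a$. Consequently,

$$\Delta=a'K\mathbf 1/m-(|H|/m)\,a'Ka .$$

The first term is a difference of two averages of row means of $K$. By (S2) and (E2), it is at most $\epsilon L^2/10+2$. For the second term, note that $\Pi a=a$ and $(|H|/m)\|a\|^2=1/|B|$. By (S3) and (E2), its absolute value is at most $\epsilon L^2/10+1/\epsilon$. This proves (9) for large $n$.

**Step 4: Long coefficients, $b\ge\ell_2$.** The law $\pi_\beta$ draws $m$ units without replacement, with weights $e^{bV_j}$. By (6), at every draw the remaining units have total weight at least $e^{b\ell_2}n^{1-(1-2\epsilon)^2+o(1)}$. By (7) with $\eta=1$ and with $\ell_2$ in place of $b$,

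$$\sum_{j:V_j\le\ell_3}e^{b(V_j-\ell_2)}\le\sum_{j:V_j\le\ell_3}e^{\ell_2(V_j-\ell_2)}\le2n^{1-(1-2\epsilon)^2}\Phi(-\epsilon L)+D .$$

Each draw therefore has $V_j\le\ell_3$ with probability at most $n^{-\epsilon^2+o(1)}$. With probability $1-o(1)$, all $m$ draws have $V_j>\ell_3$, which contradicts (8). Hence $\pi_\beta(\mathcal S_\epsilon)=o(1)$.

**Step 5: Short coefficients, $b<\ell_2$.** Call unit $j$ *low* if $V_j\le\ell_1$, and *high* otherwise. Put $W=ne^{b^2/2}$. A low unit has weight at most

$$e^{b\ell_1}\le We^{(\ell_1^2-L^2)/2}\le Wn^{-\epsilon}.$$

Apply (7) with $\ell=\ell_1$ and $\eta=n^{-\epsilon/2}$, and note that $\gamma_\beta\{u'x>\ell_1\}\le n^{-\epsilon^2}$. For every quadratic set $C$, we obtain

$$\Big|W^{-1}\sum_{j\text{ low},\,X_j\in C}e^{bV_j}-\gamma_\beta(C)\Big|\le n^{-\epsilon^2+o(1)}.$$

In particular, the low units have total weight at least $W/2$. Let $\nu$ be the distribution on low units proportional to their weights. Then

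$$\max_j\nu(j)\le2n^{-\epsilon},\qquad \sup_C|\nu\{j:X_j\in C\}-\gamma_\beta(C)|\le\zeta_n=n^{-\epsilon^2+o(1)}.\tag{10}$$

Also $\omega_j(\beta)\le2n^{-\epsilon}=\rho_n$ for every low $j$. It therefore suffices to show that a sequence containing a high unit passes the screen with probability $o(1)$.

Consider a modified sampling scheme in which low units are replaced after being drawn, while high units are not. It gives each $i\in\mathcal I$ probability at most $\pi_\beta(i)$, because its denominators are no smaller. By (10), it repeats a unit with probability at most $2m^2n^{-\epsilon}$. It is thus within $o(1)$ of $\pi_\beta$ in total variation, and we may use it instead. Under this scheme, given the positions and identities of the high draws, the low draws are i.i.d. with law $\nu$.

By (6), the high units with $bV_j\le b^2+\epsilon L^2/2$ have total weight at most

$$n^{1-(1-\epsilon)^2+o(1)}e^{b^2}n^{\epsilon}\le Wn^{(1-2\epsilon)^2-(1-\epsilon)^2+\epsilon+o(1)}\le Wn^{-\epsilon/4+o(1)}.$$

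The total available weight is always at least $W/2$, so the probability that any of these units is drawn is $o(1)$. We may therefore condition on the high draws, and assume that they form a nonempty set $H$ with

$$u'\bar X_H>\ell_1,\qquad(\bar X_H-\beta)'\beta>\epsilon L^2/2.\tag{11}$$

Let $k=m-|H|$, and let $\bar X_B$ be the mean of the $k$ low draws. If $k=0$, then (11) contradicts (8).

For $k\ge1$, replace the low draws one at a time by independent draws from $\gamma_\beta$. When all but one draw are held fixed, an inequality of degree at most two in $\bar X_B$ confines the remaining draw to a quadratic set. By (10), the probability of any such inequality changes in total by at most $m\zeta_n=o(1)$. For such inequalities we may thus take $\bar X_B=\beta+N/\sqrt k$ with $N\sim\gamma$. There are two cases.

*Case $k<\epsilon m$.* With probability $1-o(1)$ we have $u'\bar X_B>-L$. Then

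$$u'\bar X_A\ge(1-\epsilon)\ell_1-\epsilon L>\ell_3,$$

which contradicts (8).

*Case $k\ge\epsilon m$.* The statistic in (9) becomes

$$\Delta=(\bar X_H-\beta)'\beta+\frac{(\bar X_H-2\beta)'N}{\sqrt k}-\frac{\|N\|^2-d}{k}.$$

By (11), its mean exceeds $\epsilon L^2/2$. By (E1) and $d\le kL^2/\epsilon$, its variance is at most

$$\frac{(\sqrt d+4L)^2}{k}+\frac{2d}{k^2}\le\frac{36L^2}{\epsilon}.$$

Chebyshev's inequality shows that (9) holds with probability at most $576/(\epsilon^3L^2)+o(1)=o(1)$.

Steps 4 and 5 give $\kappa_n\to_P0$. Together with Step 2, this proves (2). ∎

### A.6 Proof of Theorem 3.4

Call $i\in\mathcal I$ *separable* for $x=(x_1,\dots,x_n)$ if some $z\in\mathbf R^d$ satisfies

$$z'x_{i_1}>\dots>z'x_{i_m}>\max_{j\notin\{i_1,\dots,i_m\}}z'x_j .$$

Let $\alpha_n=\sup_{P\in\mathbf P_0}E_P[\phi_n]$.

**Step 1: A separable sequence gives no power.** Fix $x$, $y$ and a separable $i$. We show that $\phi_n(x,y,i,t)\le\alpha_n$ at every Lebesgue point $t$ of $\phi_n(x,y,i,\cdot)$ with $0<t_1<\dots<t_m$.

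Fix $R>0$, and take $\delta>0$ so small that the intervals $[t_k,t_k+R\delta]$ are disjoint. For $c>0$, consider the member of $\mathbf P_0$ in which $(X,Y)=(x,y)$ with probability one and $\beta=cz$. Write $e_k=\exp(cz'x_{i_k})$. Let $\lambda$ equal $1/(\delta e_k)$ on the $k$th interval, zero elsewhere on $[0,t_m+R\delta]$, and one afterwards.

For $v\in[0,R]^m$, we then have $\Lambda(t_k+\delta v_k)=v_k/e_k+R\sum_{l<k}1/e_l$. The joint density of the event $I=i$ and the adoption times, evaluated at $t+\delta v$, is

$$\delta^{-m}\prod_{k=1}^m\exp\{-e_k\Lambda(t_k+\delta v_k)\}\prod_{j\notin\{i_1,\dots,i_m\}}\exp\{-e^{cz'x_j}\Lambda(t_m+\delta v_m)\}.$$

By separability, this tends to $\delta^{-m}e^{-\sum_kv_k}$ as $c\to\infty$. Fatou's lemma gives

$$\int_{[0,R]^m}\phi_n(x,y,i,t+\delta v)\,e^{-\sum_kv_k}\,dv\le\alpha_n .$$

Letting $\delta\to0$ and then $R\to\infty$ proves the claim. Almost every $t$ is a Lebesgue point, so the density condition of the theorem yields

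$$E[\phi_n]\le\alpha_n+P\{I\text{ is not separable for }X\}.$$

**Step 2: The observed sequence is separable.** By Lemma A.1, we may work under $Q$. Assumption 2.3(c) and $\liminf\theta_n>1$ imply that $d\ge c\,mL^2$ for some $c>0$ and all large $n$.

Let $Z$ and $v=Z\beta_0$ be as in Step 2 of Appendix A.5. Then $\|ZZ'-d\,\mathrm{Id}\|=o_Q(d)$ by (F3), and $\sqrt m\|v\|=O_Q(mL)=o_Q(d)$. Any $a\in\mathbf R^m$ with $\sum_ka_k=1$ satisfies $\|a\|\ge m^{-1/2}$, so that $|v'a|\le\sqrt m\|v\|\,\|a\|^2$. Uniformly over such $a$,

$$\Big\|\sum_ka_kX_{I_k}\Big\|^2=\sigma^2+2v'a+a'ZZ'a\ge\sigma^2+(1-o_Q(1))\,d\|a\|^2\ge(1-o_Q(1))\,\theta_nL^2 .$$

Let $z$ be the point of smallest norm in the affine hull of $X_{I_1},\dots,X_{I_m}$. Then $\|z\|>L$ with probability tending to one, and $z'X_{I_k}=\|z\|^2$ for every $k$.

Under $Q$, the covariates of the other units are standard Gaussian and independent of $z$. They all satisfy $z'X_j\le L\|z\|$ with probability at least $1-n\Phi(-L)$, which tends to one. On these events, $z$ strictly separates the adopters from the other units.

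Since $d\ge m$, the adopters' covariates are almost surely linearly independent. There is therefore a vector $\tilde z$ with $\tilde z'X_{I_k}=-k$ for every $k$. For small $t>0$, the vector $z+t\tilde z$ preserves the separation and puts the adopters in their observed order. Thus $I$ is separable with probability tending to one. ∎
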